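\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sym}{\operatorname{sym}}

\title{Geometric low-rank adaptation can be exponentially slower than LoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric fine-tuning methods such as GeoLoRA replace gradient descent on the factors of an adapter by Riemannian gradient steps. The aim is to remove the sensitivity of LoRA to small singular values and to recover the speed of full fine-tuning. We prove that this replacement can cost exponential time. For every fixed adapter rank, we construct an $L$-smooth, strongly convex loss of $m$ layers with polynomial width and condition number $O(m^2)$. Its minimizer has rank one in each layer, and the low-rank problem has no other local minimum. With exact gradients and any constant learning rate up to $1/L$, randomly initialized GeoLoRA at that rank needs $e^{\Omega(m)}$ steps to halve its error, with high probability. On the same loss, rank-one LoRA with a small initialization and learning rate needs only polynomially many steps. A variant whose Hessian is within any prescribed distance of the identity forces $\epsilon^{-\Omega(1)}$ steps for accuracy $\epsilon$, where full fine-tuning needs $O(\log(1/\epsilon))$. The cause is scale invariance: the bases align with a negligible signal at full speed and lose the random overlap needed to find the next useful direction.
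\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) fine-tunes a network by gradient descent on the factors of a low-rank correction to each layer \citep{hu2021}. Directions with small singular values move slowly under this dynamics. Geometric methods instead follow the gradient projected onto the manifold of low-rank matrices \citep{koch2007,dlrt2022}. GeoLoRA \citep{geolora} does so with one backward pass per step. Its authors argue that the Riemannian flow is preferable to the flow of the factors. On an isotropic least-squares problem they observe that GeoLoRA keeps pace with full fine-tuning while LoRA falls behind.

Their theorems concern stationarity of the projected gradient, and closeness to full fine-tuning when the gradient is nearly tangent. They leave open the question raised by the experiment. \emph{If the loss is strongly convex, the rank is sufficient and there are no spurious local minima, is geometric training from a random start nearly as fast as full fine-tuning, or at least as fast as LoRA?}

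We show that the answer is no for adapters on many layers. All lower bounds below hold with high probability, for exact gradients, learning rates up to $1/L$, and truncation to a fixed rank $k$ in each layer. The loss may depend on $k$, but not on the learning rate or the random start. Our contributions are the following.
\begin{itemize}
\item \textbf{An exponential separation.} For fixed $k$, GeoLoRA needs $e^{\Omega(m)}$ steps to halve its error on an $m$-layer loss with all three properties above. Suitably tuned rank-one LoRA needs at most $m^8$ steps (Corollary~\ref{cor:sep}). For $k=1$, the bound also covers GeoLoRA's layerwise rank-adaptive truncation with relative threshold at least $m^{-5}$.
\item \textbf{A bound for least squares at large rank.} On a quadratic loss with condition number $O(m^2)$, learning rate $\lambda$ requires $\exp(\Omega(\lambda m/\log(mk)))$ steps. At a fixed learning rate, polynomial overparameterization therefore does not restore polynomial time (Corollary~\ref{cor:ls}).
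\item \textbf{No uniform linear rate near the isotropic case.} For every fixed $k$ and $\delta>0$, there are losses of $O(\log(1/\epsilon))$ layers with curvature in $[1-\delta,1+\delta]$ on which accuracy $\epsilon$ takes $\epsilon^{-\Omega(1)}$ steps (Corollary~\ref{cor:iso}).
\end{itemize}

\section{Related Work}

Robust low-rank integrators have finite-time error bounds that do not depend on small singular values, provided the vector field is nearly tangent \citep{kieri2016}. GeoLoRA builds on the parallel integrator of \citet{ceruti2023}. At fixed rank, its step is Riemannian gradient descent with truncated-SVD retraction \citep{vandereycken2013,schneider2015}.

For a single matrix, this method and its preconditioned relatives converge linearly from a spectral initialization under restricted isometry assumptions \citep{wei2016,tong2021}. From a random start, \citet{hou2020} obtain fast rates for certain population least-squares losses. \citet{xu2023} analyze a damped preconditioned method, with an isometry constant that shrinks with the condition number of the target. \citet{zhang2022} shows that polynomial overparameterization removes spurious local minima of positive semidefinite factorizations.

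The known obstructions are of a different kind. \citet{levin2023} and \citet{hou2021} construct special initial points from which Riemannian descent converges to a non-stationary matrix of lower rank. The latter paper also proves that some such limits are avoided almost surely. \citet{xue2026} observe that factor gradients do not determine the normal part of the gradient. These results do not bound the running time from a random start from below.

The closest precedent for our argument is \citet{du2017}. They construct a nonconvex function on which gradient descent visits a sequence of saddles with geometrically growing escape times. Such growth is classical for heteroclinic cycles \citep{may1975}, and a related effect slows softmax policy gradient \citep{li2023}. We combine this idea with the chain quadratic of \citet{nesterov2004}. Here the loss is strongly convex, and the slowdown separates two optimizers over the same set of adapters. We know of no earlier superpolynomial separation of this kind. Our analysis of LoRA uses ideas familiar from the study of small initialization \citep{woodworth2020,stoger2021}.

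\section{Geometric optimization: what can go wrong}\label{sec:wrong}

Let $W=(W_1,\dots,W_m)$ collect the adapters $W_j\in\R^{n\times n}$, and let $\Lc(W)$ be the loss. We write $\norm{\cdot}$ for the Frobenius norm, taken over all layers for a tuple, and $\norm{\cdot}_2$ for the spectral norm.

GeoLoRA stores $W_j=U_jS_jV_j^\top$ with orthonormal $U_j,V_j\in\R^{n\times k}$. Put $P_U=UU^\top$. The tangent projection is
\[
P_j(Z)=Z-(I-P_{U_j})Z(I-P_{V_j}).
\]
The augmented matrix assembled by GeoLoRA equals $W_j-\lambda P_j(\nabla_{W_j}\Lc)$ \citep[proof of Theorem~1]{geolora}. At rank $k$, one iteration is therefore
\begin{equation}\label{eq:geo}
W_j(t+1)=H_k\big(W_j(t)-\lambda_tP_j(\nabla_{W_j}\Lc(W(t)))\big),\qquad j=1,\dots,m.
\end{equation}
Here $H_k$ keeps $k$ leading singular triplets, which also supply the new bases. Ties may be broken arbitrarily. Rank-one LoRA stores $W_j=u_jv_j^\top$ and updates all factors simultaneously:
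\begin{equation}\label{eq:lora}
u_j\gets u_j-\eta(\nabla_{W_j}\Lc)v_j,\qquad v_j\gets v_j-\eta(\nabla_{W_j}\Lc)^\top u_j.
\end{equation}

The following heuristic explains our construction. Suppose that one rank-one adapter is fitting the target $\sigma dd^\top+\alpha ee^\top$, with $d,e$ orthonormal, and is currently near $\sigma dd^\top$. Let $\xi$ be the small overlap of its singular vectors with $e$. To first order, the two gradient flows give
\[
\dot\xi=(\alpha/\sigma-1)\,\xi\quad\text{(Riemannian)},\qquad
\dot\xi=(\alpha-\sigma)\,\xi\quad\text{(balanced LoRA)}.
\]
While $\alpha=0$, LoRA hardly reacts to a tiny $\sigma$. The Riemannian flow erases the overlap at unit rate, however small $\sigma$ is. If $\alpha$ is switched on at time $T$ and $\alpha/\sigma$ stays bounded, rebuilding the overlap takes a further time proportional to $T$. If each layer switches on the next, these delays multiply.

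\section{The proposed loss family}\label{sec:loss}

Fix a unit vector $e\in\R^n$ and an orthonormal $E\in\R^{n\times k}$ with $E^\top e=0$. The projector $D=EE^\top$ serves as a decoy. Choose $q\in(0,1]$ and $b\in\{0,q/16\}$, and set
\[
a=\frac1{(1+q)^2},\qquad \tau=\frac1{km^5},\qquad N=mk\,q^{-m}.
\]
The main case is $q=1$. With $x_0=1$, define
\[
X_j=q^{-j}W_j,\qquad x_j=e^\top X_je,\qquad y_j=\langle D,X_j\rangle/\sqrt k,\qquad d_j=x_j-x_{j-1}.
\]
The loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
\Lc(W)=\sum_{j=1}^m q^{2j}\Big[&\frac a2d_j^2+\frac12\norm{X_j-x_jee^\top}^2+\sqrt k\,\tau\,y_j(x_j-1)\\
&+\frac b2(d_j-y_j)_+^2+\frac b2(-d_j-y_j)_+^2\Big].
\end{aligned}
\end{equation}
The first term passes the signal $ee^\top$ from each layer to the next. The third creates a faint decoy in layers that the signal has not reached. The last two enlarge the decoy when the signal arrives, which limits the ratio $\alpha/\sigma$ above. For $b=0$ the loss is quadratic.

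\subsection{Parameter initialization}\label{sec:init}

For \textbf{GeoLoRA} we take $S_j=0$ and independent, uniformly random orthonormal bases $U_j,V_j$. \citet{geolora} describe two ways to take the first step from $S_j=0$. Iteration \eqref{eq:geo} is the one with exact projected gradients. At a constant learning rate, the other only delays our argument by one step (Appendix~\ref{app:variants}).

For \textbf{LoRA} we take $u_j=0$ and independent $v_j\sim\mathcal N(0,n^{-4}I)$.

\subsection{Analysis}

Throughout, $m$ exceeds a sufficiently large absolute constant, and $L$ is the Lipschitz constant of $\nabla\Lc$. We first check that the problem has none of the usual defects.

\begin{proposition}[Benign landscape]\label{prop:benign}
The loss \eqref{eq:loss} is $\mu$-strongly convex, with
\[
\mu\ge\max\Big\{\frac1{5m^2},\,1-4q-m^{-5}\Big\},\qquad 1+2b\le L\le1+\frac q2+m^{-5}.
\]
Its minimizer is $W_j^\star=q^jee^\top$. This is also its only local minimizer among adapters of rank at most $k$ in each layer.
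\end{proposition}

See Appendix~\ref{app:benign} for the proof. Our main theorem says that half of the layers nevertheless learn almost nothing for a long time.

\begin{theorem}[Lower bound for GeoLoRA]\label{thm:lower}
There are absolute constants $c>0$ and $K\ge8$ with the following property. Run \eqref{eq:geo} on \eqref{eq:loss} from the initialization of Section~\ref{sec:init}. The learning rates $\lambda_t\in(0,1/L]$ may be chosen adaptively, subject to $\lambda_0\le m\lambda_1$. With probability at least $1-1/m$, the bound
\begin{equation}\label{eq:stuck}
|e^\top W_j(t)e|\le q^j/100\qquad\text{for all }j>m/2
\end{equation}
holds in each of the following ranges.
\begin{enumerate}
\item[(i)] If $n\ge N^K$ and all $\lambda_t\ge\lambda$, it holds for every $t\le\exp(c\lambda m/\log N)$.
\item[(ii)] If $b=q/16$ and $n\ge N^{KM}$, where $M=\sqrt k/q^2$, it holds for every $t$ with $\sum_{i<t}\lambda_i\le\exp(cm/M)$.
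\end{enumerate}
For $k=1$, the same is true if each layer instead keeps the smallest rank for which the discarded fraction of the squared Frobenius norm is below a threshold $\vartheta\in[m^{-5},1)$.
\end{theorem}

The proof occupies Appendices~\ref{app:lock} and~\ref{app:lower}. Part (ii) bounds the elapsed time $\sum_i\lambda_i$, so a finer discretization of the flow does not help. LoRA behaves differently.

\begin{theorem}[Upper bound for LoRA]\label{thm:lora}
Let $q=1$ and $m^8\le n\le\exp(m^{1/8})$. Run \eqref{eq:lora} on \eqref{eq:loss} with $\eta=m^{-5}$ from the initialization of Section~\ref{sec:init}. With probability at least $1-1/m$, some iterate $t\le m^8$ satisfies
\[
\norm{W(t)-W^\star}^2=O(m^{-1/8})\,\norm{W^\star}^2.
\]
\end{theorem}

Appendix~\ref{app:lora} contains the proof. We have not optimized the exponents.

Call $\norm{W-W^\star}/\norm{W^\star}$ the relative error. It equals one at initialization. In the corollaries, GeoLoRA means \eqref{eq:geo} with any constant learning rate $\lambda\le1/L$. Each claim about a randomly initialized method holds with probability at least $1-1/m$.

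\begin{corollary}[Exponential separation]\label{cor:sep}
Fix $k$, and take $q=1$, $b=1/16$ and $n=\lceil(mk)^{K\sqrt k}\rceil$. For all large $m$, the number of steps needed to reach relative error $1/2$ is
\begin{center}
\begin{tabular}{ll}
$O(m^2)$ & for full fine-tuning with learning rate $1/L$,\\
at most $m^8$ & for rank-one LoRA as in Theorem~\ref{thm:lora},\\
at least $\lambda^{-1}\exp(cm/\sqrt k)$ & for GeoLoRA at rank $k$.
\end{tabular}
\end{center}
\end{corollary}

\begin{corollary}[Least squares]\label{cor:ls}
For any $k$, take $q=1$, $b=0$ and $n\ge(mk)^K$. The loss is quadratic with condition number at most $8m^2$. GeoLoRA at rank $k$ needs at least $\exp(c\lambda m/\log(mk))$ steps to reach relative error $1/2$.
\end{corollary}

\begin{corollary}[Nearly isotropic losses]\label{cor:iso}
Fix $k$ and $\delta\in(0,1)$. There is $c'>0$ such that, for all small $\epsilon$, some loss \eqref{eq:loss} has $m=\Theta(\log(1/\epsilon))$, $n=\epsilon^{-O(1)}$ and $1-\delta\le\mu\le L\le1+\delta$, and forces GeoLoRA at rank $k$ to take at least $\lambda^{-1}\epsilon^{-c'}$ steps to reach relative error $\epsilon$. Full fine-tuning takes $O(\log(1/\epsilon))$ steps.
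\end{corollary}

\begin{proof}[Proof of the corollaries]
Full gradient descent with step $1/L$ contracts the error by $1-\mu/L$. For $q=1$, \eqref{eq:stuck} gives relative error at least $0.99/\sqrt2>1/2$. The first two corollaries now follow from Proposition~\ref{prop:benign} and the theorems.

For the third, take $q=\delta/5$, $b=q/16$, $m=\lfloor\log(1/\epsilon)/\log(1/q)\rfloor$ and $n=\lceil N^{KM}\rceil$. Then $\norm{W^\star}\le1/2$, and \eqref{eq:stuck} gives relative error greater than $q^m\ge\epsilon$. Apply Theorem~\ref{thm:lower}(ii).
\end{proof}

In the first two corollaries, every nonzero singular value of the solution equals one. In the third, the smallest is $q^m$, and the running time is at least a power of its inverse. Thus the independence of small singular values in finite-time error bounds does not extend to global convergence times.

\section{Conclusion}

Strong convexity, sufficient rank and the absence of spurious local minima do not make GeoLoRA efficient from its random start. With exact gradients and many layers, it can be exponentially slower than both full fine-tuning and tuned LoRA. A polynomial guarantee must use further structure of the loss or change the algorithm.

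These are worst-case results for plain gradient steps in exact arithmetic, and they do not conflict with good performance on benchmarks. They suggest that mini-batch noise, damping and random refreshing of the bases deserve a role in the theory. We do not treat momentum, a rank budget shared between layers, or a single layer of growing rank. Our proof also does not cover the sequential method of \citet{dlrt2022}, whose extra gradient evaluation fills in the block that GeoLoRA sets to zero. Whether that evaluation can save exponential time is a natural next question.

\appendix

\section{Overview of the analysis}\label{app:overview}

\subsection{Notation}

In the appendices, all implied constants are absolute. Note that $N\ge m$ is large and $\tau\ge N^{-5}$. We write $\sym C=(C+C^\top)/2$ and mark the next iterate by a superscript $+$. The layer index is dropped when it is clear. The part of a layer inside the decoy space, and the size of the remainder, are
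\[
C=E^\top XE,\qquad \rho=\max\{\norm{(I-D)X}_2,\norm{X(I-D)}_2\}.
\]

\subsection{The gradient}

We can write
\[
ad_j+b\big[(d_j-y_j)_+-(-d_j-y_j)_+\big]=a_jd_j,\qquad a_j\in[a,a+2b].
\]
Put $a_{m+1}=0$. Differentiating \eqref{eq:loss} gives $\nabla_{W_j}\Lc=q^j(X_j-A_j)$, where $A_j=\alpha_jee^\top+\theta_jD$ and
\begin{align}
\alpha_j&=a_jx_{j-1}+(1-a_j-q^2a_{j+1})x_j+q^2a_{j+1}x_{j+1}-\sqrt k\,\tau y_j,\label{eq:alpha}\\
\theta_j&=\tau(1-x_j)+\frac b{\sqrt k}\big[(d_j-y_j)_++(-d_j-y_j)_+\big].\label{eq:theta}
\end{align}
The first three terms of \eqref{eq:alpha} form a convex combination. Its first weight is at least $1/4$, and its second is at least $2q/(1+q)^2-4b\ge q/4$.

Since $H_k$ is positively homogeneous, \eqref{eq:geo} becomes
\begin{equation}\label{eq:step}
X_j^+=H_k(Y_j),\qquad Y_j=(1-\lambda_t)X_j+\lambda_tP_j(A_j).
\end{equation}

\section{Benign landscape}\label{app:benign}

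\begin{proof}[Proof of Proposition~\ref{prop:benign}]
\textbf{Step 1: curvature.} Consider an increment of $W$, and let $z_j$ be its $ee^\top$ component in layer $j$, with $z_0=0$. The map $z\mapsto(z_j-qz_{j-1})_j$ has singular values between $\max\{1-q,1/m\}$ and $1+q$.

The two hinge terms in \eqref{eq:loss} are convex and continuously differentiable. Their joint Hessian in $(d_j,y_j)$ is at most $2bI$. The bilinear terms have Hessian of norm $\sqrt k\,\tau\le m^{-5}$ with respect to $W$. Therefore
\[
\mu\ge a\max\{1-q,1/m\}^2-m^{-5},\qquad L\le(a+2b)(1+q)^2+m^{-5}.
\]
These imply the stated bounds. Where $y_j<-|d_j|$, the curvature along $D$ is $1+2b$, so $L\ge1+2b$. By \eqref{eq:alpha} and \eqref{eq:theta}, the gradient vanishes at $W^\star$.

\textbf{Step 2: one layer of a local minimizer.} Let $W$ be a local minimizer under the rank constraints. In one layer, put $F=A-X$ and let $\Pi$ project onto the range of $X$. Varying $X$ by left and right multiplication gives $FX^\top=0$ and $X^\top F=0$. Hence $X=\Pi A$, and $\Pi$ commutes with $A^2=XX^\top+FF^\top$. Also $AX^\top=XX^\top$, so the range of $X$ lies in that of $A$.

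It follows that $x=\pi\alpha$ with $\pi=\norm{\Pi e}^2\in[0,1]$, and that $|y|\le\sqrt k|\theta|$. The bracket in \eqref{eq:theta} is at most $|d|+2|y|$, so
\begin{equation}\label{eq:thetacrit}
|\theta|\le2\tau|1-x|+2b|d|.
\end{equation}

We claim that $|\alpha|>|\theta|$ implies $\pi=1$. In this case $e$ is a simple eigenvector of $A^2$, so $\pi\in\{0,1\}$. Suppose $\pi=0$. If $X$ has rank below $k$, adding a small positive multiple of $\alpha ee^\top$ lowers the loss. Otherwise $X=\theta D$ with $\theta\neq0$. Let $E_1$ be the first column of $E$, and replace $\theta E_1E_1^\top$ by
\[
\theta(E_1+\varepsilon e)\big(E_1+\operatorname{sign}(\alpha\theta)\,\varepsilon e\big)^\top.
\]
This preserves the rank and changes the loss by $q^{2j}(\theta^2-|\alpha\theta|)\varepsilon^2+O(\varepsilon^4)$, which is negative for small $\varepsilon$. The claim follows.

\textbf{Step 3: the chain.} The weights in \eqref{eq:alpha} define a random walk on $\{0,\dots,m\}$, absorbed at $0$. Site $i$ has mass $q^{2i}$, and edge $(i-1,i)$ has resistance $r_i=1/(q^{2i}a_i)$. The expected time from $i$ to $i-1$ is $r_i\sum_{l\ge i}q^{2l}\le4m$. Absorption thus takes at most $4m^2$ steps in expectation.

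Kill the walk with probability $1-\pi_l$ before each step from site $l$. Let $\bar x_i\in[0,1]$ be the probability that it reaches $0$ from $i$. Then $\bar x$ solves the system $x_i=\pi_i\alpha_i$ with the last term of \eqref{eq:alpha} removed. By \eqref{eq:thetacrit}, that term is at most $m^{-5}(1+\norm x_\infty)$ in absolute value. Hence
\[
\norm{x-\bar x}_\infty\le4m^{-3}(1+\norm x_\infty),\qquad\text{so}\qquad \norm{x-\bar x}_\infty=O(m^{-3}).
\]

Suppose that $j$ is the first index with $|\alpha_j|\le|\theta_j|$. By Step 2 there is no killing at sites below $j$. Since $r_i\le2r_j$ for $i\le j$, we get $\bar x_{j-1}\ge r_j/\sum_{i\le j}r_i\ge1/(2m)$. Equations \eqref{eq:alpha} and \eqref{eq:thetacrit} now give
\[
\alpha_j-|\theta_j|\ge\frac14\bar x_{j-1}+\frac q4\bar x_j-\frac q8(\bar x_{j-1}+\bar x_j)-O(m^{-3})>0,
\]
a contradiction. So $x_j=\alpha_j$ for every $j$, which means $\langle\nabla\Lc(W),W^\star\rangle=0$. Step 2 also gives $\langle\nabla\Lc(W),W\rangle=0$. Strong convexity then forces $W=W^\star$.
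\end{proof}

We will also need a bound on the iterates that does not rely on descent of the loss.

\begin{lemma}\label{lem:apriori}
Let $R=N^4$. In the setting of Theorem~\ref{thm:lower}, for all $j$ and $t$,
\[
\norm{A_j(t)}\le R,\qquad \norm{X_j(t)}\le R\sum_{i<t}\lambda_i.
\]
\end{lemma}

\begin{proof}
The map $\mathcal T(W)=W-\nabla\Lc(W)=(q^jA_j)_j$ fixes $W^\star$ and has Lipschitz constant at most $1-1/(5m^2)$. It therefore preserves the ball of radius $10m^2\norm{W^\star}\le10m^{5/2}$ about zero. Projection and truncation do not increase the norm, so
\[
\norm{W^+}\le(1-\lambda_t)\norm W+\lambda_t\norm{\mathcal T(W)}.
\]
The iterates stay in the ball, which gives the first bound. The same inequality in a single layer gives the second.
\end{proof}

\section{Alignment with the decoy}\label{app:lock}

\begin{lemma}\label{lem:lock}
There is an absolute constant $K_0\ge1$ such that the following holds for $n\ge N^{5K_0}$. With probability at least $1-1/m$, for all admissible $\lambda_0,\lambda_1$, every layer $j\ge2$ satisfies $|x_j(1)|\le1/100$ and
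\[
\sym C_j(2)\succeq\lambda_1\tau N^{-K_0}I,\qquad \norm{C_j(2)}_2\le3\tau,\qquad \rho_j(2)\le\lambda_1\tau N^{K_0}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Each event below fails with probability $O(N^{-4})$ in a given layer, so a union bound suffices. Let $U,V$ be the initial bases of a layer.

\textbf{Step 1: random bases.} Markov's inequality gives
\[
\norm{U^\top[E,e]}_2,\ \norm{V^\top[E,e]}_2\le\chi:=N^3n^{-1/2}.
\]

Let $l\le k$. An $l\times l$ corner of a uniformly random $p\times p$ orthogonal matrix has the law of $G_1(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $p\times l$ matrix with top block $G_1$. The distance of each row of $G_1$ from the span of the others is the modulus of a standard Gaussian. The inverse squares of these distances sum to $\norm{G_1^{-1}}^2$. Thus $\sigma_{\min}(G_1)\le\varepsilon/\sqrt l$ has probability at most $l\varepsilon$. Applying Markov's inequality to $\norm G^2$, we obtain, with the required probability,
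\begin{equation}\label{eq:corner}
\sigma_{\min}(\text{corner})\ge N^{-O(1)}p^{-1/2}.
\end{equation}

Let $\gamma_1\ge\dots\ge\gamma_{2k}$ be the merged singular values of $U^\top E$ and $V^\top E$. Each of these two matrices has density proportional to $\det(I-Z^\top Z)^{(n-2k-1)/2}$ on $\norm Z_2<1$ \citep[Chapter~7]{eaton1989}. The joint density of the two unordered families of singular values is therefore proportional to
\[
\prod_{\text{pairs in one family}}|\gamma^2-\gamma'^2|\ \prod_\gamma(1-\gamma^2)^{(n-2k-1)/2}.
\]
Multiply the $k$ smallest values by $h\in(0,1]$. This map is injective and has Jacobian $h^k$. At most $k(k-1)/2$ factors of the density shrink, each by $h^2$, and no other factor decreases. So the image of an event has at least $h^{k^2}$ times its probability.

For $h=(1+\varepsilon)^{-i}$ with $i=0,1,\dots$, the images of the event $\{\gamma_k/\gamma_{k+1}<1+\varepsilon\}$ are disjoint. This event thus has probability at most $1-(1+\varepsilon)^{-k^2}\le k^2\varepsilon$. Taking $\varepsilon=N^{-6}$ and using \eqref{eq:corner}, we get
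\begin{equation}\label{eq:gap}
\gamma_k-\gamma_{k+1}\ge N^{-O(1)}n^{-1/2}.
\end{equation}

\textbf{Step 2: the first iteration.} For $j\ge2$ we have $A_j(0)=\tau D$. Up to an error of spectral norm at most $3\chi^2$, the matrix $Y_j/(\lambda_0\tau)$ equals
\[
\bar Y=DP_V(I-D)+(I-D)P_UD.
\]
The two summands have orthogonal column spaces and orthogonal row spaces. Their singular values are the numbers $\gamma_i(1-\gamma_i^2)^{1/2}$. Hence $\bar Y$ has a gap at position $k$ of at least $(\gamma_k-\gamma_{k+1})/2$.

Wedin's theorem \citep{wedin1972} states that a perturbation of spectral norm $\varepsilon$ moves the leading singular projectors by $O(\varepsilon/g)$ if the gap is $g\ge4\varepsilon$. By \eqref{eq:gap}, the projectors onto the new bases lie within $N^{O(1)}n^{-1/2}$ of the leading singular projectors $\bar P_U,\bar P_V$ of $\bar Y$.

Both $\bar P_U$ and $\bar P_V$ commute with $D$. Define the projectors
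\[
Q_1=I-E^\top\bar P_UE,\qquad Q_2=I-E^\top\bar P_VE.
\]
The range of $I-Q_1$ is spanned by the $l$ leading right singular vectors of $V^\top E$, for some $l$. The range of $I-Q_2$ is spanned by the $k-l$ leading right singular vectors of $U^\top E$. Given the singular values, these two subspaces are independent and uniformly distributed.

If $l\in\{0,k\}$, then $Q_1Q_2=0$. Otherwise, $1-\norm{Q_1Q_2}_2^2$ has the law of the squared least singular value of an $l\times l$ corner of a random $k\times k$ orthogonal matrix. By \eqref{eq:corner}, in both cases
\begin{equation}\label{eq:angle}
\sym(I-Q_1Q_2)\succeq N^{-O(1)}I.
\end{equation}

\textbf{Step 3: the second iteration.} In every layer, including the first, $\norm{A_j(0)}_2\le2$. Hence $\norm{X_j(1)}_2\le4\lambda_0\chi$. By \eqref{eq:alpha} and \eqref{eq:theta}, $A_j(1)=\tau D+O(\chi)$ for $j\ge2$. Moreover,
\[
D-(I-\bar P_U)D(I-\bar P_V)=E(I-Q_1Q_2)E^\top.
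\]
Since $\lambda_0\le m\lambda_1$, the matrix $Y_j$ in the second iteration satisfies
\begin{equation}\label{eq:second}
\norm{Y_j-\lambda_1\tau E(I-Q_1Q_2)E^\top}_2\le\lambda_1\tau N^{O(1)}n^{-1/2}.
\end{equation}
Truncation by $H_k$ at most doubles the spectral distance to a matrix of rank $k$. The lemma follows from \eqref{eq:angle} and \eqref{eq:second} when $K_0$ is large enough.
\end{proof}

\section{Lower bound for GeoLoRA}\label{app:lower}

\subsection{One iteration near the decoy}

\begin{lemma}\label{lem:one}
Consider \eqref{eq:step} in one layer, with learning rate $\lambda\le1$. If $\sigma_{\min}(C)>0$ and $\rho/\sigma_{\min}(C)\le\xi\le1$, then
\begin{align}
\rho^+&\le(1-\lambda)\rho+\lambda(2|\alpha|+|\theta|\xi)\xi,\label{eq:rho}\\
\sigma_{k+1}(Y)&\le\lambda(|\alpha|+|\theta|)\xi,\label{eq:tail}\\
\norm{C^+-(1-\lambda)C-\lambda\theta I}_2&\le2\lambda(|\alpha|+|\theta|)\xi.\label{eq:core}
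\end{align}
\end{lemma}

\begin{proof}
Since $\sigma_k(X)\ge\sigma_{\min}(C)$, the matrices $(I-D)U$ and $(I-D)V$ have spectral norm at most $\xi$. So do $(I-P_U)E$ and $(I-P_V)E$, because the subspaces have equal dimension. Consequently $B=P_UA(I-P_V)$ satisfies $\norm B_2\le(|\alpha|+|\theta|)\xi$. Write
\[
Y=\big((1-\lambda)X+\lambda A\big)P_V+\lambda B.
\]
The first term has rank at most $k$, which proves \eqref{eq:tail}. Next,
\[
(I-D)Y=(1-\lambda)(I-D)X+\lambda\alpha ee^\top P_V+\lambda(I-D)P_UB.
\]
Its spectral norm is at most the right side of \eqref{eq:rho}. Truncation multiplies $Y$ on the right by an orthogonal projector, so the same bound holds for $(I-D)X^+$. Transposing the argument completes \eqref{eq:rho}. Finally,
\[
E^\top YE=(1-\lambda)C+\lambda\theta I-\lambda E^\top(I-P_U)A(I-P_V)E.
\]
The last term has spectral norm at most $\lambda\norm A_2\xi^2$. Adding the truncation error \eqref{eq:tail} gives \eqref{eq:core}.
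\end{proof}

For $j\ge2$ and $t\ge2$, define a reference scale $s_j$ and a relative misalignment $w_j$ by
\[
s_j(2)=\lambda_1\tau N^{-K_0},\qquad s_j^+=(1-\lambda_t)s_j+\lambda_t\theta_j,\qquad w_j=\rho_j/s_j.
\]
Call a layer \emph{locked} if $w\le\bar w:=N^{-12}$ and
\begin{equation}\label{eq:inv}
0<s\le R,\qquad \sym C\succeq\tfrac12sI,\qquad \norm C_2\le\tfrac32s+3\tau.
\end{equation}
Call it \emph{quiet} if $|x|\le\tau/1000$. Conditions on layer $m+1$ are void.

\begin{lemma}\label{lem:rates}
Let layer $j\ge2$ be locked at time $t$, and write $\lambda=\lambda_t$. Then the layer is quiet, $\theta\ge\tau/2$, and \eqref{eq:inv} holds at time $t+1$. Moreover:
\begin{enumerate}
\item[(a)] If layers $j\pm1$ are quiet and $s\le2\tau$, then $s^+\le2\tau$ and $w^+\le e^{-\lambda/10}w$.
\item[(b)] In all cases, $w^+\le N^{10}w$.
\item[(c)] If $b=q/16$ and layer $j+1$ is quiet, then, for an absolute constant $K_1$,
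\[
w^+\le w\exp\Big(\frac{K_1\sqrt k}q\Big[\log\frac{s^+}s+\frac{32\lambda}q\Big]\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:one} applies with $\xi=2w$. The layer is quiet because
\[
|x|=|e^\top XP_Ve|\le\rho\xi\le2\bar w^2R\le\tau/1000.
\]
Hence $\theta\ge\tau/2$ by \eqref{eq:theta}. By Lemma~\ref{lem:apriori}, $|\alpha|,\theta\le R$. The error in \eqref{eq:core} is therefore at most $8\lambda R\bar w\le\lambda\theta/2$, which preserves \eqref{eq:inv}. We also have $0\le y\le\sqrt k\norm C_2$. Dividing \eqref{eq:rho} by $s^+$ gives
\begin{equation}\label{eq:w}
w^+\le w\Big(1+\lambda\,\frac{4|\alpha|-\theta/2}{s^+}\Big).
\end{equation}

(a) Here $|d|\le\tau/500$ and $y\ge0$, so $\theta\le2\tau$ and $s^+\le2\tau$. Since $\norm C_2\le6\tau$, \eqref{eq:alpha} gives $|\alpha|\le\tau/1000+6m^{-5}\tau\le\tau/100$. The factor in \eqref{eq:w} is thus at most $1-\lambda/10$.

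(b) As $s^+\ge\lambda\tau/2$, the factor is at most $1+8R/\tau\le N^{10}$.

(c) Equation \eqref{eq:theta} gives $|d|\le\sqrt k\,\theta/b+y$. Equation \eqref{eq:alpha} gives $|\alpha|\le|d|+\tau+\norm C_2$. Using $\norm C_2\le\frac32s+6\theta$, we obtain $4|\alpha|\le K_1(\sqrt k/q)(\theta+s)$.

Since $\lambda\le1/(1+2b)$, we have $1-\lambda\ge q/16$. Apply $1-z\le-\log z$ with $z=(1-\lambda)s/s^+$ to get
\[
\frac{\lambda\theta}{s^+}\le\log\frac{s^+}s+\frac\lambda{1-\lambda}.
\]
Also $\lambda s/s^+\le\lambda/(1-\lambda)$. Inserting these bounds into \eqref{eq:w} proves (c).
\end{proof}

\subsection{Multiplication of the waiting times}

\begin{proof}[Proof of Theorem~\ref{thm:lower} at fixed rank]
Work on the event of Lemma~\ref{lem:lock}. For $K$ large, all layers $j\ge2$ are locked at time $2$, with
\[
w_j(2)\le w_0:=N^{2K_0}n^{-1/2}.
\]
Put $\Lambda(t)=\sum_{2\le i<t}\lambda_i$. Let $T_1$ be the first $t\ge2$ with $\sum_{i<t}\lambda_i\ge N^{-10}$. For $j\ge2$, let $T_j$ be the first $t\ge2$ at which some layer $i\ge j$ is not locked. These times may be infinite.

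\textbf{Step 1: decay while waiting.} By Lemma~\ref{lem:apriori}, layer $1$ is quiet before $T_1$. For $j\ge3$, layer $j-1$ is locked, and hence quiet, during $[2,T_{j-1})$. Induction on time with Lemma~\ref{lem:rates}(a) shows that all layers $i\ge j$ stay locked up to and including $T_{j-1}$. If that time is finite, then $T_j>T_{j-1}$ and
\begin{equation}\label{eq:decay}
w_i(T_{j-1})\le w_0\,e^{-\Lambda(T_{j-1})/10}\qquad(i\ge j\ge2).
\end{equation}

Let $J=\lfloor m/2\rfloor+1$. The bound \eqref{eq:stuck} holds for all $t<T_J$, so we may assume $T_J<\infty$. At each time $T_j$ with $2\le j\le J$, \eqref{eq:inv} still holds in all layers $i\ge j$. One of them must therefore have $w_i(T_j)>\bar w$.

\textbf{Step 2: part (i).} Apply Lemma~\ref{lem:rates}(b) to this layer and use \eqref{eq:decay}:
\[
\log(\bar w/w_0)+\lambda(T_{j-1}-2)/10\le10(T_j-T_{j-1})\log N.
\]
With $\gamma=\lambda/(100\log N)$ and $K$ large, this yields
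\[
T_j-2\ge(1+\gamma)(T_{j-1}-2)+1.
\]
Hence $T_J>(1+\gamma)^{J-2}\ge e^{\gamma m/8}$.

\textbf{Step 3: part (ii).} As long as a layer has been locked, $\theta\ge\tau/2$ implies
\[
s(t)\ge\max\big\{\lambda_1\tau N^{-K_0},\ \tfrac\tau2(1-e^{-\Lambda(t)})\big\}.
\]
For $t\ge T_1$ we have $(m+1)\lambda_1+\Lambda(t)\ge N^{-10}$, so $s(t)\ge N^{-O(1)}$. Also $s(t)\le R$.

During $[T_{j-1},T_j)$, each layer $i\ge j$ has a quiet successor, so Lemma~\ref{lem:rates}(c) applies. Its logarithmic terms telescope to at most $O(\log N)$. Thus, for an absolute constant $K_2\ge1$,
\[
\log(\bar w/w_0)+\Lambda(T_{j-1})/10\le K_2M\big(\Lambda(T_j)-\Lambda(T_{j-1})+\log N\big).
\]
If $n\ge N^{KM}$ with $K$ large, then $\log(\bar w/w_0)\ge K_2M(1+\log N)$. With $\gamma=1/(10K_2M)$ we obtain
\[
\Lambda(T_j)\ge(1+\gamma)\Lambda(T_{j-1})+1.
\]
Hence $\Lambda(T_J)\ge(1+\gamma)^{J-2}>e^{\gamma m/8}$, which proves (ii).
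\end{proof}

\subsection{Adaptive truncation and the other initialization}\label{app:variants}

Let $k=1$ and use the threshold rule of Theorem~\ref{thm:lower}. Lemma~\ref{lem:apriori} holds for any truncation rule. After the first iteration, it is all we used about layer $1$ and about layers that have unlocked.

In a layer $j\ge2$, the first iteration keeps rank one or two. Rank one is the case already treated, with $Q_1Q_2=0$. At rank two, both new bases span $E$ together with the old basis vector, so the tangent projection fixes $D$. In both cases, \eqref{eq:second} holds with leading term $\lambda_1\tau D$. For $K$ large, the second iteration therefore truncates to rank one.

In a locked layer, \eqref{eq:tail} gives $\sigma_2(Y)\le4\lambda R\bar w$, while $\sigma_1(Y)\ge s^+/2\ge\lambda\tau/4$. The squared ratio is at most $256N^{-6}<\vartheta$. The threshold rule thus agrees with $H_1$ on locked layers. This completes the proof of Theorem~\ref{thm:lower}.

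Finally, consider the initialization of \citet{geolora} that replaces $S^{-1}$ by $I$ in the first step, with a constant learning rate. That step gives $X_j=\lambda P_UA_jP_V$, of spectral norm $O(\lambda\chi^2)$. At fixed rank, and also under the threshold rule for $k=1$, it almost surely leaves both subspaces unchanged. In the next iteration, $Y_j/(\lambda\tau)$ is within $N^{O(1)}/n$ of $\bar Y$ for $j\ge2$. The proof then continues from Step 2 of Lemma~\ref{lem:lock}, one iteration later.

\section{Convergence of LoRA}\label{app:lora}

\begin{proof}[Proof of Theorem~\ref{thm:lora}]
Set $H=m^{9/4}$, $t_1=\lceil H/\eta\rceil\le m^8$ and $\nu=\eta H$. Then $\nu H=m^{-1/2}$ and $\tau\le\eta$. In each layer write $u=fe+u'$ and $v=he+v'$, with $u',v'\perp e$. Define
\[
p=\frac{h+f}2,\qquad r=\frac{h-f}2,\qquad \omega=\max\{\norm{u'},\norm{v'}\},\qquad g=\alpha-x.
\]
Then $x=fh=p^2-r^2$, and \eqref{eq:lora} reads
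\begin{equation}\label{eq:comp}
\begin{aligned}
f^+&=f+\eta(gh-\norm{v'}^2f),&\qquad u'^+&=(1-\eta\norm v^2)u'+\eta\theta Dv',\\
h^+&=h+\eta(gf-\norm{u'}^2h),& v'^+&=(1-\eta\norm u^2)v'+\eta\theta Du'.
\end{aligned}
\end{equation}

With probability at least $1-1/m$, every layer has $\norm{v(0)}\le2n^{-3/2}$ and $|h(0)|\ge m^{-2}n^{-2}$. Negating both factors if necessary, we may assume $h(0)>0$. Then
\begin{equation}\label{eq:start}
p(0)=r(0)>0,\qquad \omega(0)^2/p(0)\le8m^{-6},\qquad \log(1/p(0))=O(\log n).
\end{equation}
We prove by induction that, in every layer and up to time $t_1$,
\begin{equation}\label{eq:boot}
f^2+h^2\le3,\qquad p>0,\qquad |r|\le2p,\qquad \omega^2\le\eta.
\end{equation}
These hold initially. Assume that they hold at all earlier times.

\textbf{Step 1: a maximum principle.} At those times $|y|\le\eta/\sqrt k$. Note that $(d-y)_+-(-d-y)_+=d+O(|y|)$. With the convention $x_{m+1}=x_m$, this gives
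\begin{equation}\label{eq:lap}
g_j=(a+b)(x_{j-1}-2x_j+x_{j+1})+O(\eta),\qquad a+b\in[\tfrac14,\tfrac5{16}].
\end{equation}
In particular $g_j=O(1)$. By \eqref{eq:comp},
\[
x^+=x+\eta(f^2+h^2)g+O(\eta^2),\qquad (h^2-f^2)^+=h^2-f^2+O(\eta^2).
\]
So $x_j^+$ is a convex combination of $x_{j-1},x_j,x_{j+1}$, up to $O(\eta^2)$. Summing the errors gives, through the current time,
\begin{equation}\label{eq:max}
-O(\nu)\le x_j\le1+O(\nu),\qquad |h^2-f^2|=O(\nu).
\end{equation}
Hence $f^2$ and $h^2$ both equal $|x|+O(\nu)$. This proves the first bound in \eqref{eq:boot}. At earlier times, \eqref{eq:lap} and \eqref{eq:max} also yield
\begin{equation}\label{eq:apos}
\alpha_j\ge\tfrac14(|x_{j-1}|+|x_j|)-O(\nu).
\end{equation}

\textbf{Step 2: the overlap survives.} From \eqref{eq:comp} and \eqref{eq:boot},
\[
p^+=p\,(1+\eta g+O(\eta^2)),\qquad r^+=r(1-\eta g)+O(\eta^2)\,p.
\]
So $p$ stays positive. If $|r|<p$, then $|r^+|/p^+\le1+O(\eta)$. If $|r|\ge p$, then $x\le0$, and \eqref{eq:apos} gives $g\ge-O(\nu)$. In that case $|r|/p$ grows by a factor of at most $1+O(\eta\nu)$. Altogether,
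\[
|r|/p\le(1+O(\eta))\,e^{O(\nu H)}<2.
\]
Taking logarithms in the recursion for $p$ gives
\begin{equation}\label{eq:logp}
\log\frac{p(t)}{p(0)}=\eta\sum_{i<t}g(i)+O(\nu).
\end{equation}

\textbf{Step 3: the decoy stays negligible.} By \eqref{eq:theta} and \eqref{eq:apos},
\[
|\theta|\le b|d|+O(\eta)\le\alpha/2+O(\nu).
\]
Since $\norm u^2,\norm v^2\ge|x|-O(\nu)\ge x/2-O(\nu)$, \eqref{eq:comp} gives
\[
\omega^+\le\omega\,(1+\eta g/2+O(\eta\nu)).
\]
Combining this with \eqref{eq:logp} and \eqref{eq:start},
\[
\omega(t)^2\le2\,\omega(0)^2\,p(t)/p(0)=O(m^{-6})<\eta.
\]
This closes the induction.

\textbf{Step 4: averaging.} Let $\bar x$ be the average of $x(t)$ over $t<t_1$. By \eqref{eq:lap}, \eqref{eq:logp} and \eqref{eq:start},
\[
\bar x_{j-1}-2\bar x_j+\bar x_{j+1}\le O(H^{-1}\log n)\qquad(1\le j\le m).
\]
Sum twice, using $\bar x_{m+1}=\bar x_m$ and $\bar x_0=1$, to get
\[
1-\bar x_j\le O(m^2H^{-1}\log n)=O(m^{-1/8}).
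\]
By \eqref{eq:boot} and \eqref{eq:max},
\[
\norm{W_j-ee^\top}^2=(1-x_j)^2+O(\eta)\le1-x_j+O(\nu).
\]
The average of $\norm{W(t)-W^\star}^2$ over $t<t_1$ is therefore $O(m^{7/8})$. Since $\norm{W^\star}^2=m$, some iterate satisfies the stated bound.
\end{proof}

\end{document}
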